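# How fast can the fastest $\ell_{1,\infty}$ prox be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal operator of the mixed $\ell_{1,\infty}$ norm projects all columns of an $n\times m$ matrix onto an $\ell_1$ ball of one common radius. A popular way to find this radius is to try a value, project the columns, and choose the next value from the resulting thresholds and supports. In this paper we determine how many such sweeps are needed in the worst case. The algorithm of Béjar, Dokmanić and Vidal needs exactly $mn-1$. Neither a better scalar root finder nor better lower bounds on the radius help much: the optimal counts for these two kinds of method are exactly $m(n-1)-1$ and $m(n-2)$. However, a method that treats the columns separately and may overshoot the radius needs only $\Theta(n+\log m)$ sweeps. We give such a method and prove that it is optimal, including the leading constant as $m\to\infty$. The answer is governed by the sphere-covering bound for binary codes of radius $n-3$. For fixed $n\ge3$ it equals $\log_2m+(n-3)\log_2\log_2m+O(1)$.

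**Index Terms.** Proximal operator, mixed norm, oracle complexity, covering codes.

## 1 Introduction

First-order methods for structured sparse estimation call a projection or a proximal operator at every step. For mixed norms this operator is itself computed iteratively, and several of the most successful routines share one design: an inexpensive operation on each column, driven by a search over a single scalar. Such routines usually stop after a few iterations. Their guarantees are far weaker, and it is natural to ask whether the gap comes from the analysis, from the search rule, or from the design itself.

### 1.1 Motivation

For $V\in\mathbb R^{n\times m}$, let $u_1,\dots,u_m$ be the columns of $U=|V|$, and let $u_{ij}$ be the $j$th entry of $u_i$. The norms $\|V\|_{1,\infty}=\max_i\|u_i\|_1$ and $\|V\|_{\infty,1}=\sum_i\|u_i\|_\infty$ are dual. Hence projecting onto an $\ell_{\infty,1}$ ball, as in multi-task learning, is equivalent to computing
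$$X^\star=\operatorname*{argmin}_X\ \|X\|_{1,\infty}+\frac1{2\lambda}\|X-V\|_F^2 .$$
Once $t^\star=\|X^\star\|_{1,\infty}$ is known, it only remains to project each column onto the $\ell_1$ ball of radius $t^\star$.

Béjar, Dokmanić and Vidal [1] start from a lower bound on $t^\star$ computed from the column norms. They project the columns at that radius, improve the bound, and repeat. We call this the BDV algorithm. They prove finite termination and report excellent running times. We ask how many iterations the algorithm can take, and how many could be saved by any other use of the same thresholds and supports.

### 1.2 Prior work

Quattoni et al. [2] solve the problem by sorting, in $O(mn\log(mn))$ operations. Root searches over the radius appear in [3], [4], [5], a semismooth Newton method in [6], and a heap-based method in [7]. Condat [8] recently obtained an exact $O(mn)$ algorithm. It tests $O(\log(mn))$ radii, chosen from medians of individual entries. That paper also records the upper bound of $mn$ iterations for BDV, and reports experiments on inputs built to slow down earlier methods. For vectors, Michelot's Newton iteration [9] is known to have slow instances [10], [11], and our first example is in their spirit. These examples concern particular algorithms. We know of no earlier lower bound that covers every rule for choosing the radius.

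We borrow three ideas from other areas. Keeping a separate model of each summand is the multicut principle of Birge and Louveaux [12]. Our binomial weights come from Berlekamp's volume argument for searching with lies [13], [14], as used in the Binomial Weighting algorithm [15]. Covering codes [16] are a known source of adversaries in such games [17]. What is new is that the proximal problem reduces to such a game, and that the adversary can be realized by matrices with fixed column norms and fixed $\lambda$.

### 1.3 Contributions

A *sweep* projects the columns at a common radius and reports their thresholds and supports. For $n\ge3$ we obtain the following worst-case counts.

| Method | Number of sweeps | Statement |
|---|---|---|
| BDV | exactly $mn-1$ | Proposition 1 |
| Best method that uses only sums over the columns | exactly $m(n-1)-1$ | Proposition 2 |
| Best method that never overshoots $t^\star$ | exactly $m(n-2)$ | Proposition 3 |
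| Best method | $\Theta(n+\log m)$ | Corollary 2 |

BDV obeys both restrictions, and both must be dropped to improve its order. Our main result is a sharp form of the last row. Put
$$B(q,r)=\sum_{k=0}^r\binom qk,\qquad \sigma_q=\frac{2^q}{B(q,n-3)} .\tag{1}$$
Then $q$ sweeps suffice if $m<\sigma_q$, and they do not suffice if $m\ge(q+1)^2\sigma_q$. We also determine the leading constant as $m\to\infty$, uniformly in $n$, and show that randomization can then save at most a factor $2+o(1)$. For the $11\times9182$ matrices of the largest gene expression experiment in [1], the worst case drops from $101{,}001$ sweeps to at most $40$.

## 2 Thresholds, sweeps, and breakpoints

In this section we fix the model and represent each column by point masses on a line. Throughout, $n\ge3$, $m\ge1$, and arithmetic is exact. We assume $0<\lambda<\|V\|_{\infty,1}$, since larger $\lambda$ gives $X^\star=0$.

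For $t\ge0$, let $\theta_i(t)$ be the least $\theta\ge0$ with $\sum_j[u_{ij}-\theta]_+\le t$. The projection of $u_i$ onto the $\ell_1$ ball of radius $t$ is $[u_i-\theta_i(t)\mathbf 1]_+$. Write $\Phi(t)=\sum_i\theta_i(t)$.

**Theorem 1 ([2], [1]).** *The radius $t^\star$ is the unique solution of $\Phi(t)=\lambda$, and the columns of $|X^\star|$ are $[u_i-\theta_i(t^\star)\mathbf 1]_+$.*

For $t>0$ define
$$\mathcal M(t)=\{i:\|u_i\|_1>t\},\quad \mathcal J_i(t)=\{j:u_{ij}>\theta_i(t)\},\quad g(t)=\sum_{i\in\mathcal M(t)}\frac1{|\mathcal J_i(t)|}.$$
A *sweep at $t$* returns $\theta_i(t)$ and $\mathcal J_i(t)$ for all $i\in\mathcal M(t)$.

A *method* is given $m$, $n$, $\lambda$ and all the norms $\|u_i\|_1$ and $\|u_i\|_\infty$. It sweeps at adaptively chosen radii and must output $t^\star$. It has no other access to $V$, but its computations are unrestricted. Methods are deterministic unless stated otherwise. We write $Q(m,n)$ for the least worst-case number of sweeps of any method.

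The BDV algorithm is a method in this sense. We start it at the larger of the two lower bounds of [1],
$$\tau_1=\max_{\emptyset\ne\mathcal M\subseteq\{1,\dots,m\}}\frac{\sum_{i\in\mathcal M}\|u_i\|_1-n\lambda}{|\mathcal M|},\qquad \tau_2=\frac{\|V\|_{\infty,1}-\lambda}m .$$
Each iteration makes one sweep and the Newton update
$$t\gets t+\frac{\Phi(t)-\lambda}{g(t)} .\tag{2}$$
The algorithm stops when a sweep returns the same sets as the previous one. Its iterates are nondecreasing and do not exceed $t^\star$ [1, Proposition 2].

To describe the thresholds, sort each column so that $u_{i1}\ge\dots\ge u_{in}\ge u_{i,n+1}:=0$. All matrices that we construct will have sorted columns. Define the *breakpoints* $b_{ik}$, $1\le k\le n$, and their *masses* $w_k$ by
$$b_{ik}=\sum_{j\le k}(u_{ij}-u_{i,k+1}),\qquad w_k=\frac1{k(k+1)}\ \ (k<n),\qquad w_n=\frac1n .$$
Note that $1/n^2\le w_k\le1/2$ and $\sum_{k\ge j}w_k=1/j$, so each column has mass one. The breakpoints with $k<n$ are called *inner*. The *moment* of a set of breakpoints is the sum of $w_kb_{ik}$ over that set. We also put $b_{i0}=0$.

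**Lemma 1 (Breakpoints).** *Every sequence $0\le b_{i1}\le\dots\le b_{in}$ comes from exactly one sorted nonnegative column. Moreover, $u_{ij}=\theta_i(b_{i,j-1})$ and*
$$\theta_i(t)=\sum_{k=1}^nw_k[b_{ik}-t]_+,\qquad \|u_i\|_\infty=\sum_{k=1}^nw_kb_{ik},\qquad \|u_i\|_1=b_{in}.\tag{3}$$
*For $i\in\mathcal M(t)$ we have $\mathcal J_i(t)=\{j:b_{i,j-1}<t\}$.*

*Proof.* The first claim follows from $b_{ik}-b_{i,k-1}=k(u_{ik}-u_{i,k+1})$. The function $\theta\mapsto\sum_j[u_{ij}-\theta]_+$ maps $[u_{i,k+1},u_{ik}]$ onto $[b_{i,k-1},b_{ik}]$ with slope $-k$. This gives the formulas for $u_{ij}$ and $\mathcal J_i(t)$. It also shows that $\theta_i$ has slope $-1/k$ on $[b_{i,k-1},b_{ik}]$ and vanishes from $b_{in}=\|u_i\|_1$ onward. The first sum in (3) has the same properties. Finally, $\|u_i\|_\infty=\theta_i(0)$. ∎

We can therefore build matrices by placing and moving breakpoints, as long as their order within each column is kept. The next lemma identifies moves that a sweep cannot detect.

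**Lemma 2 (Undetected moves).** *Move some inner breakpoints within a closed interval $I$, keeping their order in each column, and let $t\notin I$. Then the $\ell_1$ norms, the set $\mathcal M(t)$, the sets $\mathcal J_i(t)$ for $i\in\mathcal M(t)$, and $g(t)$ are unchanged. Furthermore:*

*(a) If the total moment is preserved, so are $\|V\|_{\infty,1}$ and $\Phi(t)$.*

*(b) If the moment of each column is preserved, so are all $\|u_i\|_\infty$ and $\theta_i(t)$. If, in addition, $t$ lies to the left of $I$, the projected columns with $i\in\mathcal M(t)$ are unchanged.*

*Proof.* No breakpoint crosses $t$, and $b\mapsto[b-t]_+$ is affine on $I$. Everything but the last claim now follows from Lemma 1. The nonzero entries of a projected column are $\theta_i(b_{i,j-1})-\theta_i(t)$ with $b_{i,j-1}<t$. Both arguments lie to the left of $I$, where $\theta_i$ has not changed. ∎

We now turn to what sweeps do reveal. Say that an inner breakpoint $b_{ik}$ is *passed* at $t>0$ if $i\notin\mathcal M(t)$ or $k<|\mathcal J_i(t)|$. None is passed at $0$. Passed breakpoints are at most $t$ and the others are at least $t$. A passed breakpoint stays passed as $t$ grows. By (3), the unpassed inner breakpoints of a column $i\in\mathcal M(t)$ have mass and moment
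$$\frac1{|\mathcal J_i(t)|}-\frac1n\qquad\text{and}\qquad\theta_i(t)+\frac t{|\mathcal J_i(t)|}-\frac{\|u_i\|_1}n .\tag{4}$$
At $t=0$ these two quantities are $1-1/n$ and $\|u_i\|_\infty-\|u_i\|_1/n$. For $t>0$ and $i\notin\mathcal M(t)$ both are zero.

A *bracket* is an interval $[t_-,t_+]$ containing $t^\star$, initially $[0,\|V\|_{1,\infty}]$. A sweep at an interior point $t$ replaces $t_-$ by $t$ if $\Phi(t)\ge\lambda$, and replaces $t_+$ otherwise. An inner breakpoint is *hidden* if it is passed at $t_+$ but not at $t_-$.

By a *block* we mean either one column or the whole matrix. Let $d$ be the number of hidden breakpoints of a block and, if $d>0$, let $c$ be their center of mass. The block is *open* if $d\ge2$ and $t_-<c<t_+$. Otherwise it is *closed*.

**Lemma 3 (Center of mass).** *(a) On the bracket, the contribution of a closed block to $\Phi$ is determined by its $\ell_1$ norms and by its unpassed mass and moment at $t_-$ and $t_+$. A closed block stays closed when the bracket shrinks.*

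*(b) If the bracket shrinks so that its interior no longer contains the center $c$ of an open block, then the block closes or $d$ decreases.*

*Proof.* Hidden breakpoints lie in the bracket. In a closed block, either there is at most one of them or they all sit at the same endpoint. In both cases the block stays closed. Its hidden breakpoints, if any, contribute $W[c-t]_+$, where their mass $W$ and moment $Wc$ are differences of the given data. Breakpoints passed at $t_-$ contribute zero, and those unpassed at $t_+$ contribute a known affine function. The $b_{in}$ are the $\ell_1$ norms. This proves (a).

For (b), if $d$ does not decrease, then the hidden set and its center are unchanged, so the block is closed. ∎

## 3 Analysis of the BDV algorithm and its variants

We first find the worst case of the algorithm itself. We then show that its order cannot be improved by replacing (2) with another scalar rule, or by using better lower bounds.

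**Proposition 1 (Worst case of BDV).** *The maximum number of iterations of BDV on $n\times m$ matrices is $mn-1$.*

*Proof.* Let $\kappa(t)=\sum_{i\in\mathcal M(t)}(|\mathcal J_i(t)|-1)+n(m-|\mathcal M(t)|)$. Along the iterates $0\le\kappa\le mn-1$, and the sets change exactly when $\kappa$ increases. If $\kappa=0$ at some iterate, the update gives $\tau_2$. If $\kappa=mn-1$, it gives $\|u_i\|_1-n\lambda\le\tau_1$ for the one remaining column. In either case monotonicity forces all iterates to equal the starting point, and the algorithm stops at its second iteration. Otherwise $\kappa$ takes at most $mn-2$ values, and one further iteration detects termination.

For the example, put $N=mn$. List the inner breakpoints other than $b_{m,n-1}$ column by column, followed by $b_{1n},\dots,b_{m-1,n}$. Call them $\beta_1,\dots,\beta_{N-2}$, let $\nu_s$ be the mass of $\beta_s$, and put $g_s=m-\nu_1-\dots-\nu_s$. Starting from $t_0=0$ and $t_1=1$, define
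$$\beta_s=\frac{t_{s-1}+t_s}2,\qquad t_{s+1}=t_s+\frac{\nu_s(t_s-\beta_s)}{g_s},\qquad 1\le s\le N-2.\tag{5}$$
Place $b_{m,n-1}$ and $b_{mn}$ at $\beta_{N-1}=T:=2Nt_{N-1}$, and set $\lambda=\Phi(0)-m$. Since $\beta_s<t_s<\beta_{s+1}$ for $1\le s\le N-2$, this defines a matrix. For $0\le t\le T$, (3) gives
$$\Phi(t)-\lambda=m(1-t)+\sum_{s=1}^{N-2}\nu_s[t-\beta_s]_+ .$$
By (5) and induction, the right side equals $g_s(t_{s+1}-t)$ on $[\beta_s,\beta_{s+1}]$. Thus (2) maps $t_s$ to $t_{s+1}$, and $t^\star=t_{N-1}$.

It remains to check the starting point. Evaluating at $T$, with $g_{N-2}=1/(n-1)$, gives $\lambda=(T-t^\star)/(n-1)>mt^\star$. Hence
$$n\lambda=T-t^\star+\lambda>T+(m-1)t^\star\ge\sum_i\|u_i\|_1 ,$$
so $\tau_1<0$, while $\tau_2=1$. The algorithm therefore sweeps at $t_1,\dots,t_{N-1}$. ∎

Call a method *summed* if it receives only $\Phi(t)$ and $g(t)$ from a sweep, and is given $\|V\|_{\infty,1}$ in place of the individual $\ell_\infty$ norms. This class contains BDV with its initialization. It also contains bisection, the secant method and Steffensen's method applied to $\Phi$.

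**Proposition 2 (Summed methods).** *The least worst-case number of sweeps of a summed method is $m(n-1)-1$.*

*Proof.* Put $N=m(n-1)$. A summed method knows the sums of the quantities (4) over the columns, so it can treat the matrix as one block. Let it sweep at $c$, at most $N-1$ times, as long as the hidden mass is positive and $c$ is interior to the bracket. Initially $d=N$. By Lemma 3 the block ends closed and $t^\star$ is determined.

For the lower bound, fix $b_{in}=2$ for all $i$ and $\lambda=m/n$. List the inner breakpoints column by column as $\beta_1,\dots,\beta_N$, with masses $\nu_1,\dots,\nu_N$. An adversary keeps this list nondecreasing in $(0,2)$. It maintains a point $z$ and indices $e\le f$ such that
$$\Phi(z)=\lambda,\qquad \beta_s=z\ \ (e\le s<f),\qquad \beta_f\ge z,$$
and such that $[z,\beta_f]$ contains no other breakpoint and no radius swept so far. Initially $e=1$, $f=N$, and $z$ and all $\beta_s$ equal $1$.

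When $e<f$, the following *push* is available. Let $G$ be the total mass of $\beta_f$ and of all breakpoints to its right, including the $b_{in}$. Move $\beta_{e+1},\dots,\beta_{f-1}$ right by $\varepsilon$, move $\beta_f$ right by $G\varepsilon/\nu_f\ge\varepsilon$, and move $\beta_e$ left so as to restore the total moment. For small $\varepsilon>0$, all this happens in a closed subinterval of $(0,2)$ free of other breakpoints and of earlier radii. By Lemma 2(a), the initial data and all earlier answers remain valid. By (3), now $\Phi(z+\varepsilon)=\lambda$. So the invariant holds with $z+\varepsilon$ and $e+1$ in place of $z$ and $e$.

On a sweep at $t$, the adversary pushes if $t=z$, decreases $f$ by one if $z<t\le\beta_f$, and otherwise does nothing. It then answers from the current matrix. The invariant is kept, and $f-e$ drops by at most one. After at most $N-2$ sweeps we still have $e<f$. One more push then gives a second consistent input with a different $t^\star$. ∎

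*Remark.* For $m=1$ these moves satisfy Lemma 2(b), so the lower bound applies to all methods. Padding with zero columns gives
$$Q(m,n)\ge n-2.\tag{6}$$

Call a method *one-sided* if, on every input, it sweeps only at radii $t\le t^\star$. This covers every method that works by improving a lower bound.

**Proposition 3 (One-sided methods).** *The least worst-case number of sweeps of a one-sided method is $m(n-2)$. The lower bound holds even if each sweep also returns the projected columns in full.*

*Proof.* Put $N=m(n-2)$, and let $S_{ik}$ be the sum of the $k$ largest entries of $u_i$. Then $\theta_i(t)=\max\{0,\max_k(S_{ik}-t)/k\}$. The sums $S_{i1}$ and $S_{in}$ are given, which leaves $N$ unknown ones. A sweep reveals the maximizing sum, with $k=|\mathcal J_i(t)|$, for each $i\in\mathcal M(t)$.

Define $\underline\Phi\le\Phi$ by using only the known sums, and sweep at the solution of $\underline\Phi(t)=\lambda$, which lies in $(0,t^\star]$. If no new sum is revealed, then $\Phi(t)=\underline\Phi(t)$ and $t=t^\star$. After $N$ sweeps that each reveal a new sum, $\underline\Phi=\Phi$. This proves the upper bound.

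For the lower bound we use the scales
$$\delta_s=(4mn^3)^{-s},\qquad s\ge0.\tag{7}$$
Put $z_{-1}=0$ and $z_s=\delta_0+\dots+\delta_s$. Let $U^0$ have $b_{in}=2$ and all inner breakpoints of column $i$ at $z_{(i-1)(n-2)}$. Set $\lambda=\Phi(1)$. We construct matrices $U^1,\dots,U^N$ such that $U^s$ has $t^\star=z_s$.

Write $s=(i-1)(n-2)+k$ with $1\le k\le n-2$. Inductively, $U^{s-1}$ has $b_{ik}=\dots=b_{i,n-2}=z_{s-1}\le b_{i,n-1}$. Move $b_{i,k+1},\dots,b_{i,n-1}$ right by $\delta_s$. Each term $[b-z_s]_+$ is now smaller than the former term $[b-z_{s-1}]_+$ by an amount in $[0,\delta_s]$. Hence $D=\lambda-\Phi(z_s)$ lies in $[0,m\delta_s]$. Move $b_{i,n-1}$ further right by $D/w_{n-1}$, so that $\Phi(z_s)=\lambda$. Finally, move $b_{ik}$ left to restore the moment of the column, which does not affect $\Phi(z_s)$. The result is $U^s$.

The last displacement is at most $(m+1)n^2\delta_s<\delta_{s-1}$, so $b_{ik}$ ends in $(z_{s-2},z_{s-1})$. No inner breakpoint ever exceeds $1+(1+mn^2)\sum_{s\ge1}\delta_s<2$. The order in each column is therefore kept. By Lemma 2(b), $U^{s-1}$ and $U^s$ have the same column norms and give the same answers, including projected columns, at all $t\le z_{s-2}$.

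Run a one-sided method on $U^N$. We claim that its $s$th radius is at most $z_{s-1}$ for $s\le N$. By induction the earlier radii are at most $z_{s-2}$. So the method makes the same $s$th sweep on $U^{s-1}$, where $t^\star=z_{s-1}$, and the claim follows. With fewer than $N$ sweeps, it therefore cannot distinguish $U^N$ from $U^{N-1}$. ∎

## 4 Algorithms with few sweeps

We now drop both restrictions. We first prove a lower bound for all methods, and then give an algorithm that nearly attains it.

### 4.1 A lower bound on the number of sweeps

Let $K(s,\rho)$ be the least size of a set of words in $\{0,1\}^s$ such that every word is within Hamming distance $\rho$ of one of them. In particular, $K(0,\rho)=1$.

The construction chooses $t^\star$ by a sequence of binary decisions at decreasing scales. Each column carries a word that predicts these decisions, and its inner breakpoints wait together at the predicted location. After a wrong prediction they are relocated, and one of them is sent the opposite way to preserve the moment. A covering code ensures that some column always has breakpoints to spare. That column is used to make the chosen location solve $\Phi(t)=\lambda$.

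**Proposition 4 (Covering codes).** *Let $l,p\ge1$ be integers such that $\rho=n-1-2l\ge0$ and*
$$m\ge\sum_{j=0}^{p-1}K(jl,\rho).$$
*Then $Q(m,n)\ge pl$. A randomized method that is always correct makes at least $pl/2$ sweeps in expectation on some input.*

*Proof.* Put $q=pl$. Split the columns into groups $\mathcal G_0,\dots,\mathcal G_{p-1}$ with $|\mathcal G_j|\ge K(jl,\rho)$. Give each $i\in\mathcal G_j$ a word $\xi_i\in\{0,1\}^q$ that is zero after position $jl$. Choose these words so that every word of length $jl$ is within distance $\rho$ of the prefix of one of them.

With $\delta_s$ as in (7), define for a binary word $y$ of length $s\le q$
$$z_y=1+\sum_{a=1}^sy_a\delta_a,\qquad I_y=\Big[z_y-\frac{\delta_s}n,\ z_y+\frac{\delta_s}n\Big],\qquad e_{is}=\sum_{a=s+1}^q\xi_{ia}\delta_a .$$
Then $0\le e_{is}\le2\delta_{s+1}<\delta_s/n$, and $I_{y0}$ and $I_{y1}$ are disjoint subintervals of $I_y$.

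We build matrices $U^y$ with a common $\lambda$ and with $b_{in}=2$ for all $i$. Each breakpoint is labeled *free* or *fixed*, and the following will hold.

1. In $U^y$, the free breakpoints of column $i$ are at $z_y+e_{is}$, and all fixed breakpoints lie outside $I_y$.
2. For $U^y$ we have $t^\star=z_y$.
3. $U^{y0}$ and $U^{y1}$ arise from $U^y$ by moves within $I_y$ that preserve the order and the moment of each column.

For the empty word, the $b_{in}$ are fixed and all inner breakpoints are free and placed according to property 1. We set $\lambda=\Phi(1)$. For step $s$, let $y$ have length $s-1$, and write $z=z_y$ and $\delta=\delta_s$. Below, "first" and "last" refer to the index $k$.

*Construction of $U^{y0}$.* Consider each column that has $\xi_{is}=1$ and at least one free breakpoint. Label its last free breakpoint fixed. Move its other free breakpoints left by $\delta$, and move the last one right to restore the moment. This displacement is at most $n^2\delta$. The newly fixed breakpoint ends at or beyond $z+\delta$, hence to the right of $I_{y0}$, and property 1 follows. All moves take place in $[z,\infty)$ and preserve moments. By (3), $\Phi(z)$ is still $\lambda$.

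*Construction of $U^{y1}$.* Consider each column that has $\xi_{is}=0$ and at least one free breakpoint. Label its first free breakpoint fixed. Move its other free breakpoints right by $\delta$, and move the first one left, by at most $n^2\delta$, to restore the moment. The newly fixed breakpoint ends at or before $z+2\delta_{s+1}$, hence to the left of $I_{y1}$. Property 1 holds, but we must still remove the deficit $D=\lambda-\Phi(z+\delta)$.

To bound $D$, compare the term $[b-z]_+$ before these moves with the term $[b-z-\delta]_+$ after them. For a fixed breakpoint to the left of $I_y$, both are zero. For a fixed breakpoint to the right of $I_y$, the term drops by exactly $\delta$. For a breakpoint that was free, it goes from $e_{i,s-1}$ to either $e_{is}$ or zero, a drop between $0$ and $2\delta$. The total mass is $m$, and $b_{1n}$ has mass $1/n$ and lies to the right of $I_y$. Therefore
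$$\delta/n\le D\le2m\delta.\tag{8}$$

Take $j$ with $jl<s\le(j+1)l$. Select a column $i\in\mathcal G_j$ whose word differs from $y$ in at most $\rho$ of the first $jl$ positions. No column of $\mathcal G_j$ is selected in the first $jl$ steps, so this column lost at most $\rho$ free breakpoints in those steps. In each later step it loses at most two. At the start of step $s$ it therefore had at least
$$n-1-\rho-2(l-1)=2$$
free breakpoints. Since $\xi_{is}=0$, the first of them, say $b_{ik}$, has just been fixed. Fix the last one, $b_{ik'}$, as well. Move $b_{ik'}$ right by $D/w_{k'}$, and move $b_{ik}$ further left by $D/w_k$.

This preserves the moment and raises $\Phi(z+\delta)$ by exactly $D$, which gives property 2. By (8), $D/w_{k'}\ge2\delta/n$. So $b_{ik'}$ ends outside $I_{y1}$, and property 1 still holds.

In both constructions, every moved breakpoint stays within
$$(3+n^2+2mn^2)\delta\le4mn^2\delta=\delta_{s-1}/n$$
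of $z$. It thus stays in $I_y$ and crosses no previously fixed breakpoint. The moves also keep the order among the breakpoints of a column that were free. This proves property 3.

*The adversary.* By Lemma 2(b), all $U^y$ have the same column norms. Also, if $t\notin I_y$, then all matrices indexed by extensions of $y$ answer a sweep at $t$ as $U^y$ does. Start from the empty word. On a sweep at $t$, append a bit so that $t$ lies outside the new interval $I_y$, and answer from $U^y$. If the method stops after fewer than $q$ sweeps, both $U^{y0}$ and $U^{y1}$ are consistent with all answers. They have different values of $t^\star$, so $Q(m,n)\ge q$.

For a randomized method, fix its random choices and run it on $U^Y$ with $Y$ uniform in $\{0,1\}^q$. Before answering a sweep at $t$, uncover bits of $Y$ until the uncovered prefix $y$ has length $q$ or satisfies $t\notin I_y$. The answer depends only on this prefix. Each new bit ends the uncovering with probability at least $1/2$. So, given the past, a sweep uncovers at most two bits in expectation. A correct method cannot stop until all $q$ bits are uncovered. Its expected number of sweeps is therefore at least $q/2$, and averaging over its random choices completes the proof. ∎

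### 4.2 A matching algorithm

Apply Lemma 3 to each column separately. The number $d_i$ and the center $c_i$ of its hidden breakpoints are known from the support sizes and (4). An open column "predicts" that $t^\star$ lies on the same side of the swept radius as $c_i$. A wrong prediction closes the column or lowers $d_i$, so a column can survive at most $n-3$ wrong predictions. This suggests the binomial weights of [13], [15].

**Algorithm 1.** Proximal operator by binomially weighted medians.

1. Let $q$ be the least integer with $m<\sigma_q$. Set $[t_-,t_+]\gets[0,\|V\|_{1,\infty}]$.
2. For $s=q-1,\dots,0$, as long as some column is open:
   - Give each open column the weight $\omega_i=\binom s{d_i-2}$.
   - Choose $t$ among their centers so that the open columns with $c_i\le t$, and also those with $c_i\ge t$, carry at least half of the total weight.
   - Sweep at $t$, and update the bracket and all $d_i$ and $c_i$.
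3. Recover every $\theta_i$ on the bracket by Lemma 3(a), and solve $\Phi(t)=\lambda$ there.
4. Return $t^\star$ and the thresholds $\theta_i(t^\star)$.

**Proposition 5 (Convergence).** *Algorithm 1 is correct and makes at most $q$ sweeps.*

*Proof.* We must show that all columns are closed at step 3. When $s$ iterations remain, put $P_s=\sum_{i\text{ open}}B(s,d_i-2)$. Initially $d_i=n-1$, so $P_q\le mB(q,n-3)<2^q$. At the start of the iteration with index $s$, Pascal's rule gives
$$P_{s+1}=\sum_{i\text{ open}}\big(2B(s,d_i-2)-\omega_i\big).$$
The swept radius becomes an endpoint of the bracket. So columns carrying at least half of the weight have their former centers outside its new interior. By Lemma 3(b), each of them closes or has $d_i$ reduced. In either case its term $B(s,d_i-2)$ drops by at least $\omega_i$. No other term increases and no column reopens. With the sums taken before the sweep, we obtain
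$$P_s\le\sum_{i\text{ open}}B(s,d_i-2)-\frac12\sum_{i\text{ open}}\omega_i=\frac12P_{s+1}.$$
Thus $P_0<1$. Each open column would contribute $1$ to $P_0$, so none is open. ∎

## 5 Complexity

### 5.1 The optimal number of sweeps

We now combine the two bounds.

**Corollary 1 (Sphere-covering bound).** *If $m<\sigma_q$, then $Q(m,n)\le q$. If $m\ge(q+1)^2\sigma_q$, then $Q(m,n)>q$.*

*Proof.* The first claim is Proposition 5. For the second, recall the standard random covering argument [16]. A list of $R$ uniform words of length $q$ leaves at most $2^qe^{-R/\sigma_q}$ words uncovered at radius $n-3$ in expectation. Hence $K(q,n-3)\le q\sigma_q\ln2+1\le(q+1)\sigma_q$. Deleting coordinates shows that $K(s,n-3)\le K(q,n-3)$ for $s\le q$. Now apply Proposition 4 with $l=1$ and $p=q+1$. ∎

Put $r=n-3$ and $L=\log_2m$, and let $H$ be the binary entropy function. The function $\varphi(x)=x\big(1-H(r/x)\big)$ increases from $0$ to $\infty$ on $(2r,\infty)$. For $m\ge2$, let $h>2r$ be the solution of $\varphi(h)=L$.

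**Corollary 2 (Asymptotics).** *The following estimates hold, and Algorithm 1 attains the upper bound in each.*

*(a) For all $m\ge1$ and $n\ge3$,*
$$\max\{n-2,\lfloor\log_2(m+1)\rfloor\}\le Q(m,n)\le\tfrac52(n+\log_2m).$$

*(b) As $m\to\infty$, uniformly in $n\ge3$,*
$$Q(m,n)=\big(1+O(L^{-1/2})\big)\,h .$$

*(c) For fixed $n$, as $m\to\infty$,*
$$Q(m,n)=\log_2m+(n-3)\log_2\log_2m+O_n(1).$$

*Proof.* (a) The lower bounds follow from (6) and from Proposition 4 with $l=1$ and $K(j,r)\le2^j$. For the upper bound, $B(q,r)\le\sum_k\binom qk2^{r-k}=2^r(3/2)^q$. So $\sigma_q>m$ once $q>(L+r)/\log_2(4/3)$, and $1/\log_2(4/3)<5/2$.

(b) For integers $q>2r$, the standard bounds $2^{qH(r/q)}/(q+1)\le B(q,r)\le2^{qH(r/q)}$ give
$$2^{\varphi(q)}\le\sigma_q\le(q+1)2^{\varphi(q)}.\tag{9}$$
Hence $Q(m,n)\le h+1$. Pinsker's inequality implies $1-H(x)\ge(1-2x)^2/2$, so
$$(h-2r)^2\le2hL,\qquad L\le h\le4r+2L.\tag{10}$$
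For the lower bound, let $m$ be large and distinguish two cases.

Suppose $n\le L^2$. Then $h=O(L^2)$, and $\eta=3\log_2(h+1)/L$ is $O(\log L/L)$. Put $q=\lfloor(1-\eta)h\rfloor$. If $q\le2r$, then $\sigma_q\le2$, and so $(q+1)^2\sigma_q\le m$. If $q>2r$, then $\varphi(q)\le(1-\eta)L$, because $\varphi(x)/x$ is nondecreasing. In that case (9) gives
$$(q+1)^2\sigma_q\le(h+1)^32^{(1-\eta)L}=m .$$
Either way, Corollary 1 yields $Q(m,n)\ge(1-\eta)h$.

Suppose $n>L^2$. By (10), $h=2n(1+O(L^{-1/2}))$. Take $l=\lfloor n/L\rfloor$, $\rho=n-1-2l$ and $p=\lfloor2\rho/l\rfloor+1=O(L)$. For $j<p$ we have $jl\le2\rho$, so the two constant words show that $K(jl,\rho)\le2$. Since $2p\le m$, Proposition 4 gives $Q(m,n)\ge pl>2\rho=2n(1-O(1/L))$.

(c) The upper bound follows from $B(q,r)\le(q+1)^r$. For the lower bound we use $K(s,r)=O_r(2^s/(s+1)^r)$, which is trivial for $r=0$. For $1\le r\le s$, take the largest $a$ with $r(2^a-1)\le s$. Form the product of $r$ Hamming codes of length $2^a-1$, and leave the remaining coordinates unrestricted. This code has covering radius at most $r$ and size $2^{s-ra}\le2^s(2r/(s+1))^r$, as required.

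Summing gives $\sum_{s\le q}K(s,r)=O_r(2^q/q^r)$. This is at most $m$ for $q=\lfloor L+r\log_2L-C\rfloor$, when $C=C(r)$ and $m$ are large. Proposition 4 with $l=1$ and $p=q+1$ completes the proof. ∎

In particular, the optimum is $(2+o(1))n$ when $m\to\infty$ and $\log m=o(n)$. The lower bound in (b) uses only Proposition 4, so randomized methods that are always correct need $(1/2-o(1))h$ sweeps in expectation.

### 5.2 Running time and precision

In the example of Proposition 1, all $m$ columns belong to $\mathcal M(t)$ during the first $m(n-1)-1$ iterations. Any implementation of BDV that visits each of them in each iteration therefore takes $\Omega(m^2n)$ operations, even on presorted columns. Thus the $O(mn\log n)$ expected cost indicated in [1] for the sorting implementation is not a worst-case bound.

Our other bounds count sweeps, and they do not apply to algorithms that inspect entries freely. Condat's algorithm [8] does so, and tests only $O(\log(mn))$ radii. By (6), that count is out of reach from norms, thresholds and supports alone when $n$ is much larger than $\log m$.

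The hard inputs use many scales, so they do not conflict with the good timings in [1]. High precision is inherent in long runs, since $s$ bisection steps already locate $t^\star$ to within $2^{-s}\|V\|_{1,\infty}$. Proposition 4 nevertheless limits approximate methods as well. After $s<pl$ sweeps, its adversary leaves two consistent matrices with $\|V\|_{1,\infty}=2$ whose values of $t^\star$ differ by $(4mn^3)^{-s-1}$.

## 6 Conclusions

We have determined how far the search for the radius in the $\ell_{1,\infty}$ proximal operator can be shortened. The BDV algorithm takes $mn-1$ sweeps in the worst case, and this order is unavoidable for methods that sum over the columns or stay below the solution. Without these restrictions the optimum is $\Theta(n+\log m)$. As $m\to\infty$, its leading constant is given by the sphere-covering bound. The leading constants for randomized methods, and for fixed $m\ge2$ as $n\to\infty$, remain open.

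## References

[1] B. Béjar, I. Dokmanić, and R. Vidal, "The fastest $\ell_{1,\infty}$ prox in the west," arXiv:1910.03749, 2019.

[2] A. Quattoni, X. Carreras, M. Collins, and T. Darrell, "An efficient projection for $\ell_{1,\infty}$ regularization," in *Proc. ICML*, 2009.

[3] S. Sra, "Fast projections onto mixed-norm balls with applications," arXiv:1204.1437, 2012.

[4] G. Chau, B. Wohlberg, and P. Rodriguez, "Efficient projection onto the $\ell_{\infty,1}$ mixed-norm ball using a Newton root search method," arXiv:1806.10041, 2018.

[5] J. E. Cohen, "Computing the proximal operator of the $\ell_1$ induced matrix norm," arXiv:2005.06804, 2020.

[6] D. Chu, C. Zhang, S. Sun, and Q. Tao, "Semismooth Newton algorithm for efficient projections onto $\ell_{1,\infty}$-norm ball," in *Proc. ICML*, 2020.

[7] G. Perez, L. Condat, and M. Barlaud, "Near-linear time projection onto the $\ell_{1,\infty}$ ball; application to sparse autoencoders," arXiv:2307.09836, 2023.

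[8] L. Condat, "Linear-time projection onto the $\ell_{1,\infty}$ norm ball," arXiv:2612.41356, 2026.

[9] C. Michelot, "A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$," *J. Optim. Theory Appl.*, vol. 50, 1986.

[10] R. Cominetti, W. F. Mascarenhas, and P. J. S. Silva, "A Newton's method for the continuous quadratic knapsack problem," *Math. Program. Comput.*, vol. 6, 2014.

[11] L. Condat, "Fast projection onto the simplex and the $\ell_1$ ball," *Math. Program.*, vol. 158, 2016.

[12] J. R. Birge and F. V. Louveaux, "A multicut algorithm for two-stage stochastic linear programs," *European J. Oper. Res.*, vol. 34, 1988.

[13] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

[14] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. System Sci.*, vol. 20, 1980.

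[15] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth, "On-line prediction and conversion strategies," *Machine Learning*, vol. 25, pp. 71–110, 1996.

[16] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, *Covering Codes*. North-Holland, 1997.

[17] R. B. Ellis, V. Ponomarenko, and C. H. Yan, "The Rényi–Ulam pathological liar game with a fixed number of lies," *J. Combin. Theory Ser. A*, vol. 112, 2005.
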